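\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Recovering Geodesic Distances by Filtering and Folding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Draw $N$ independent points from a geodesic probability space of diameter $1$. For each pair, observe a subgaussian variable whose mean is an unknown increasing bilipschitz function of their distance. How accurately do these data determine the distances? Fefferman, Marty and Ren showed, under two geometric hypotheses, that $N\asymp\eps^{-2d_\mu-2}|\log\eps|$ points give every distance to within $O(\eps|\log\eps|)$ in polynomial time, where $d_\mu$ is the volume growth exponent.

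We give a short, self-contained proof of their theorem by a different route. A linear filter learned from part of the sample denoises the remaining rows of the data matrix, so that clusters are just sets of nearest neighbors. Distances are then read off by iterating the folding map $s\mapsto|2s-1|$, which can be evaluated from comparisons alone. The only probabilistic tools are the inequalities of Hoeffding and Chernoff. The proof also lowers the error to $O(\eps)$ and the sample size to $N\asymp\eps^{-d_\mu-2}|\log\eps|$.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that points are sampled from a metric space $(\M,d)$ that we cannot see, and that each pair $x,y$ yields one measurement $d'(x,y)$. The measurement has noise of constant size, whose law may change from pair to pair. Its mean is $F(d(x,y))$, for an increasing function $F$ that is also hidden. We would like to compute $d(x,y)$.

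For measurements in $\{0,1\}$, this is the problem of finding the latent geometry of a random graph, studied on manifolds by Huang, Jiradilok and Mossel \cite{HJM25}. For $F(t)=t$ and additive noise, it is an inverse problem studied by Fefferman, Ivanov, Lassas and Narayanan \cite{FILN20}. Both works take $F$ as known. The main theorem of Fefferman, Marty and Ren \cite[Theorem 1.1]{FMR25} allows an unknown $F$, heterogeneous noise and a non-Riemannian space all at once. Our purpose is to give a simpler proof of that theorem. We do not treat its extensions in \cite{FMR25} to missing data and to observer regions.

\subsection{Results and Interpretation}

Let $(\M,d)$ be a geodesic space of diameter $1$ with a Borel probability measure $\mu$. Let $X$ consist of $N$ independent samples from $\mu$, which we distinguish by their indices. Let $F:[0,1]\to[-C_2,C_2]$ be an unknown function with
\[
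C^{-1}(t-s)\le F(t)-F(s)\le C(t-s)\qquad(0\le s\le t\le1).
\]
Fix $0<\eps\le2^{-20}$ and $0<\theta<1$. The hypotheses, with $c,d_\mu,\kappa>0$, are those of \cite{FMR25}.
\begin{enumerate}[label=(A\arabic*)]
\item $\mu(B(x,\rho))\ge c\rho^{d_\mu}$ for all $x\in\M$ and $0<\rho\le1$.
\item Whenever $d(x,y)\ge4\eps$, the set of $z\in\M$ with $|d(x,z)-d(y,z)|\ge d(x,y)/4$ has measure at least $\kappa$.
\end{enumerate}
\begin{enumerate}[label=(B\arabic*)]
\item Given $X$, the observations $d'(x,y)$, one for each unordered pair of distinct samples, are independent and have means $F(d(x,y))$.
\item Given $X$, each observation satisfies $\norm{d'(x,y)}_{\psi_2}\le C_1$ (see Section~\ref{sec:prob}).
\end{enumerate}
Necessarily $c,\kappa\le1$. Constants implied by $O(\cdot)$ and $\lesssim$ depend only on $d_\mu,c,C,C_1,C_2$. As in \cite{FMR25}, the algorithm may use these five numbers and $\kappa,\eps,\theta$. Time counts arithmetic operations and comparisons.

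\begin{theorem}\label{thm:main}
There is $K=K(d_\mu,c,C,C_1,C_2)$ with the following property. Assume (A1), (A2), (B1), (B2) and
\begin{equation}\label{eq:N}
N\ge K\,\kappa^{-d_\mu/2}\min\{\kappa^{-1},\eps^{-d_\mu}\}\,\eps^{-d_\mu-2}\Big(d_\mu\log\frac1\eps+\log\frac1\theta\Big).
\end{equation}
Then in time $O(N^{2.5})$ one can compute numbers $\widehat d(x,y)$ such that, with probability at least $1-\theta$,
\[
\max_{x,y\in X}|\widehat d(x,y)-d(x,y)|=O(\eps).
\]
\end{theorem}

\begin{remark}
Theorem 1.1 of \cite{FMR25} assumes
\begin{equation}\label{eq:Nold}
N\ge K\kappa^{-d_\mu}\eps^{-2d_\mu-2}\Big(d_\mu\log\frac1\eps+\log\frac1\theta\Big)
\end{equation}
and gives error $O(\eps\log\eps^{-1})$ in time $O(N^{2.5+o_{d_\mu}(1)})$. Since $\kappa\le1$, \eqref{eq:Nold} implies \eqref{eq:N}. So Theorem~\ref{thm:main} contains that statement for all values of the parameters.
\end{remark}

\subsection{Methods and Intuition}

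\subsubsection{Filtering the Rows}

To estimate $F(d(x,y))$ it is enough to average $d'(x,v)$ over many points $v$ near $y$. The problem is to recognize such points. Set aside $n$ samples $Z$ and consider the vectors
\begin{equation}\label{eq:rows}
f_x=\big(F(d(x,z))\big)_{z\in Z}\quad(x\in\M),\qquad g_x=\big(d'(x,z)\big)_{z\in Z}\quad(x\in X\setminus Z).
\end{equation}
By (A2), the norm $\norm{f_v-f_y}$ detects whether $v$ is near $y$. Its observable version $\norm{g_v-g_y}$ is dominated by noise of unknown variance. However, the vectors $f_x$ lie close to a subspace of dimension much smaller than $n$, which can be learned from the observations inside $Z$. An approximate projection onto this subspace keeps the signal and removes almost all the noise, whatever the variances are.

\subsubsection{Folding the Lengths}

Once $F\circ d$ is approximately known, we can compare the lengths of pairs. Take points $p,q$ at distance about $1$. In a geodesic space, the gap between the balls $B(p,s)$ and $B(q,t)$ is then about $(1-s-t)_+$, where $u_+=\max\{u,0\}$. Given a pair of unknown length $s$, this fact produces a pair of length $1-s$, hence the sign in
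\[
s=\tfrac12\pm\tfrac12|2s-1|,
\]
and then a pair of length $|2s-1|$. Repeating with the new pair gives a signed binary expansion of $s$. The error made at step $i$ enters with weight $2^{-i}$, so the errors are summable.

\subsection{Comparison with Previous Methods}

We keep the plan of \cite{FMR25}: find clusters, average over them, and pass from comparisons to distances. The first and last steps are replaced.

In \cite[Section 3.1]{FMR25}, clusters come from a maximum of inner products of noisy rows, a statistic also used by Zhang, Levina and Zhu \cite{ZLZ17}. The analysis needs a concentration inequality for products and a separation lemma with a quadratic loss. Here Lemma~\ref{lem:filter} takes the place of both. Its ingredients are known. Projecting held-out rows onto a learned subspace is the method of McSherry \cite{McS01} and Vu \cite{Vu18} for planted partitions, and \cite{KSW26} uses such projections for nearest neighbor search. Low-rank approximation of Lipschitz kernels underlies the mean-square bounds of Chatterjee \cite{Cha15} and Xu \cite{Xu18}. We need a bound for every row, with no spectral gap, and we get it from the fact that each row is close to an average of many others.

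In \cite[Section 3.2.1]{FMR25}, distances come from a midpoint oracle, a dyadic ruler, two ratio oracles and a final normalization. For exact comparisons, Le Gouic \cite{LeG15} had earlier built a ruler by bisection, with the same logarithmic loss. The closest precursor of our argument is \cite[Section 4.2]{FMR25}, on observer regions, where ruler points are built with the contractions $s\mapsto s/2$ and $s\mapsto(1+s)/2$ and no logarithm is lost. The idea of damping errors by a contraction comes from there, and coding a number by its orbit under a tent map is classical. Our simplification is that one gap estimate, Lemma~\ref{lem:gap}, suffices, so that no midpoints or ruler points are constructed.

We know of no other proof of the theorem of \cite{FMR25}. The finer estimates of \cite{HJM26a} concern manifolds and take a clustering algorithm as input. The clustering in \cite{HJM26b} does not need (A2), but it uses exhaustive search, and for unknown $F$ that paper refers to the bisection of \cite{FMR25}. Table~\ref{tab:comparison} summarizes the guarantees.

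\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Paper & Space & $F$ & Samples & Polynomial time\\
\midrule
\cite{HJM25} & manifold & known & $\eps^{-d_\mu-2}$ & yes\\
\cite{HJM26b} & metric & known & $\eps^{-d_\mu-2}$ & for fixed $\eps$\\
\cite{FMR25} & geodesic, (A2) & unknown & $\eps^{-2d_\mu-2}$ & yes\\
Theorem~\ref{thm:main} & geodesic, (A2) & unknown & $\eps^{-d_\mu-2}$ & yes\\
\bottomrule
\end{tabular}
\caption{Sample sizes for accuracy $\eps$, with $\kappa$ fixed and logarithms suppressed.}
\label{tab:comparison}
\end{table}

\subsection{Outline of Paper}

Section~\ref{sec:prelim} fixes the parameters and records two properties of the sample. Section~\ref{sec:proof} estimates $F\circ d$, converts the estimates to distances, and proves Theorem~\ref{thm:main}. Section~\ref{sec:discussion} lists two questions.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean and operator norms and $\norm{\cdot}_{\mathrm{HS}}$ for the Hilbert--Schmidt norm. We set $d'(x,x)=0$.

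\subsection{Probability}\label{sec:prob}

Put $\norm{\xi}_{\psi_2}=\inf\{s>0:\E e^{(\xi-\E\xi)^2/s^2}\le2\}$. We use two standard inequalities; see \cite[Sections 2.3 and 2.6]{Ver18}.

\begin{theorem}[Hoeffding]
Let $\xi_1,\dots,\xi_m$ be independent with $\norm{\xi_i}_{\psi_2}\le C_1$. For an absolute constant $C_0$, all $a\in\R^m$ and all $t>0$,
\[
\Pr\Big(\Big|\sum_i a_i(\xi_i-\E\xi_i)\Big|>C_0C_1\sqrt t\,\norm a\Big)\le2e^{-t}.
\]
\end{theorem}

\begin{theorem}[Chernoff]
A binomial variable of mean $m$ is smaller than $m/2$ with probability at most $e^{-m/8}$.
\end{theorem}

\subsection{Sampling Bounds}

The set in (A2) contains $B(y,\eps)$, so (A2) also holds with $\kappa_0=\max\{\kappa,c\eps^{d_\mu}\}$ in place of $\kappa$. Define
\[
\delta=\sqrt{\kappa_0}\,\eps,\qquad L=\log\frac N\theta,\qquad r=\lceil c^{-1}\delta^{-d_\mu}\rceil,\qquad k=\lceil\delta^{-2}L\rceil,\qquad n=2rk.
\]
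Failure probabilities will be multiples of $\beta=N^2e^{-4L}\le\theta/N^2$.

Let $M=24c^{-1}\delta^{-d_\mu-2}$. Then $\log(2M)\lesssim\log(1/\eps)$, so \eqref{eq:N} gives $N\ge2M\log(2M/\theta)$ when $K$ is large. Using $\log\frac N{2M}\le\frac N{2M}$, we obtain
\begin{equation}\label{eq:room}
3n\le ML\le\frac N2+M\log\frac{2M}\theta\le N.
\end{equation}
Fix a set of $n$ indices, let $Z$ be the corresponding samples, and let $V=X\setminus Z$. Thus $|V|\ge n$.

Let $\Net\subset\M$ be a maximal set with pairwise distances greater than $2\delta$. The balls $B(u,\delta)$, $u\in\Net$, are disjoint and have measure at least $1/r$, so $|\Net|\le r$. Every point of $\M$ is within $2\delta$ of $\Net$. This net is used only in the analysis.

\begin{lemma}\label{lem:sample}
With probability at least $1-\beta$, the following hold.
\begin{enumerate}[label=(S\arabic*)]
\item Every point of $\M$ is within $3\delta$ of at least $k$ points of $Z$ and at least $k$ points of $V$.
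\item If $x,y\in V$ and $d(x,y)\ge4\eps$, then $|d(x,z)-d(y,z)|\ge d(x,y)/4$ for at least $\kappa_0n/2$ points $z\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (S1), count the points of $Z$ and of $V$ in each ball $B(u,\delta)$, $u\in\Net$. These counts are binomial with means at least $n/r=2k$. Given $V$, the counts in (S2) are binomial with means at least $\kappa_0n$. All these means are at least $\eps^{-2}L\ge32L$, and there are at most $2r+|V|^2\le N^2$ counts. Apply Chernoff's inequality to each.
\end{proof}

\section{Filtering and Folding}\label{sec:proof}

\subsection{Obtaining Expected Distances}

In this subsection we condition on a sample satisfying (S1) and (S2). The observations fall into three independent blocks. Those inside $Z$ will define a filter, those between $V$ and $Z$ will define clusters, and those inside $V$ will be averaged.

\begin{theorem}\label{thm:denoise}
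One can compute $A:V\times V\to\R$ such that, with probability at least $1-4\beta$,
\[
|A(x,y)-F(d(x,y))|\lesssim\eps\qquad\text{for all }x,y\in V.
\]
\end{theorem}

\subsubsection{The Filter}

Let $D=(d'(z,z'))_{z,z'\in Z}$, a symmetric matrix. With a constant $K_0=K_0(C,C_1,C_2)$ chosen below, put
\[
\tau=K_0\delta\sqrt{nk},\qquad j=\lceil\log_2n\rceil,\qquad \Pi=I-\big(I+(D/\tau)^{2j}\big)^{-1}.
\]
The matrix $\Pi$ stands in for the projection onto the eigenvectors of $D$ with eigenvalues larger than $\tau$ in modulus, and it can be computed exactly. Recall $f_x$ and $g_x$ from \eqref{eq:rows}. Since $F$ is Lipschitz,
\begin{equation}\label{eq:lip}
\norm{f_x-f_y}\le C\sqrt n\,d(x,y)\qquad(x,y\in\M).
\end{equation}

\begin{lemma}[Filter Lemma]\label{lem:filter}
With probability at least $1-2\beta$, we have $\norm{\Pi g_x-f_x}\lesssim\delta\sqrt n$ for all $x\in V$.
\end{lemma}

\begin{proof}
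Write $D=P+E$, where $P$ has columns $f_z$, $z\in Z$. We first recall the usual bound on $\norm E$. The unit sphere of $\R^n$ has a $\frac14$-net of at most $9^n$ points, and by symmetry $\norm E\le2\max|u^\top Eu|$ over that net. Here $u^\top Eu=2\sum_{z<z'}u_zu_{z'}E_{zz'}-F(0)$, and the coefficients $2u_zu_{z'}$ form a vector of norm at most $\sqrt2$. Hoeffding's inequality with $t=3n+4L\le7n$ therefore gives $\norm E\lesssim\sqrt n$, except with probability $2e^{-4L}$. Condition on such a $D$.

\emph{The matrix $D$ has few large eigenvalues.} Replace each column $f_z$ of $P$ by $f_u$, where $u\in\Net$ is within $2\delta$ of $z$. The resulting matrix $P_0$ has rank at most $r$. By \eqref{eq:lip}, $\norm{P-P_0}_{\mathrm{HS}}\le2C\delta n$, so at most $r$ singular values of $P-P_0$ exceed $2C\delta n/\sqrt r=2C\delta\sqrt{2nk}$. Hence, on a subspace of codimension at most $2r$, the map $D=P_0+(P-P_0)+E$ has norm at most
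\[
2C\delta\sqrt{2nk}+\norm E\le\tau/2.
\]
This inequality is our choice of $K_0$; it is possible because $\delta\sqrt k\ge1$. It follows that at most $2r$ eigenvalues of $D$ exceed $\tau/2$ in modulus.

An eigenvalue $\tau t$ of $D$ gives the eigenvalue $\varphi(t)=t^{2j}/(1+t^{2j})\in[0,1]$ of $\Pi$. We have $|t|(1-\varphi(t))\le1$ for all $t$, and $\varphi(t)\le1/n$ for $|t|\le\frac12$. Therefore
\begin{equation}\label{eq:Pi}
\norm{I-\Pi}\le1,\qquad\norm{(I-\Pi)D}\le\tau,\qquad\norm\Pi_{\mathrm{HS}}^2\le2r+1.
\end{equation}

\emph{The filter keeps the signal.} Given $x\in V$, use (S1) to choose $k$ points of $Z$ within $3\delta$ of $x$. Let $w\in\R^Z$ equal $1/k$ at these points and $0$ elsewhere. Then $\norm w=k^{-1/2}$, and $\norm{f_x-Pw}\le3C\delta\sqrt n$ by \eqref{eq:lip}. Since $f_x=(f_x-Pw)+Dw-Ew$, \eqref{eq:Pi} gives
\[
\norm{(I-\Pi)f_x}\le3C\delta\sqrt n+\frac{\tau+\norm E}{\sqrt k}\lesssim\delta\sqrt n.
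\]

\emph{The filter removes the noise.} Given $D$, the coordinates of $g_x-f_x$ are independent and centered. Apply Hoeffding's inequality with $t=4L$ to each row of $\Pi$ and each $x\in V$, and sum the squares over the rows. Except with probability $2n|V|e^{-4L}$, every $x\in V$ satisfies
\[
\norm{\Pi(g_x-f_x)}\lesssim\sqrt L\,\norm\Pi_{\mathrm{HS}}\lesssim\sqrt{Lr}\le\delta\sqrt n.
\]
Add the last two displays. The total failure probability is at most $2(1+n|V|)e^{-4L}\le2\beta$.
\end{proof}

\subsubsection{Clusters and Averages}

\begin{proof}[Proof of Theorem~\ref{thm:denoise}]
For $y\in V$, let $\Cl(y)$ consist of the $k$ points $v\in V$ with the smallest values of $\norm{\Pi g_v-\Pi g_y}$, with ties broken by index. Define
\[
A(x,y)=\frac1k\sum_{v\in\Cl(y)}d'(x,v).
\]
Condition on all observations involving $Z$, and assume the conclusion of Lemma~\ref{lem:filter}. Then
\[
\norm{\Pi g_v-\Pi g_y}=\norm{f_v-f_y}+O(\delta\sqrt n)\qquad(v,y\in V).
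\]
By (S1) and \eqref{eq:lip}, at least $k$ points $v$ make this quantity $O(\delta\sqrt n)$. So every $v\in\Cl(y)$ has $\norm{f_v-f_y}\lesssim\delta\sqrt n$. If $d(v,y)\ge4\eps$, then (S2) gives
\[
\norm{f_v-f_y}\ge\sqrt{\frac{\kappa_0n}2}\cdot\frac{d(v,y)}{4C}.
\]
As $\delta=\sqrt{\kappa_0}\,\eps$, we conclude that $d(v,y)\lesssim\eps$ for every $v\in\Cl(y)$.

The conditional mean of $A(x,y)$ is thus $F(d(x,y))+O(\eps)$; the possible term $v=x$ changes it by at most $C_2/k\lesssim\eps$. By Hoeffding's inequality with $t=4L$, except with probability $2\beta$, every $A(x,y)$ is within $O(\sqrt{L/k})=O(\eps)$ of its conditional mean.
\end{proof}

\subsection{Recovering True Distances by Folding}

This subsection is deterministic. For an ordered pair $e=(x,y)$, with $x=y$ allowed, write $|e|=d(x,y)$.

\begin{theorem}\label{thm:fold}
Let $\eta>0$ and let $V$ be a finite family of points of $\M$ such that every point of $\M$ is within $\eta$ of $V$. Suppose that $A:V^2\to\R$ satisfies
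\begin{equation}\label{eq:order}
A(a)\le A(b)\quad\Longrightarrow\quad|a|\le|b|+\eta\qquad(a,b\in V^2).
\end{equation}
Then, for any integer $m\ge1$, all distances in $V$ can be computed from $A$ to within $38\eta+2^{-m}$ in time $O(|V|^2(m+\log|V|))$.
\end{theorem}

Let $(p,q)$ maximize $A$. Since $V$ has diameter at least $1-2\eta$, \eqref{eq:order} shows that $\ell=d(p,q)$ lies in $[1-3\eta,1]$. For $a\in V^2$, set
\[
V_p(a)=\{p\}\cup\{u\in V:A(p,u)\le A(a)\},
\]
and define $V_q(a)$ in the same way with $q$ in place of $p$. Let $G(a,b)$ be a pair that minimizes $A$ over $V_p(a)\times V_q(b)$.

\begin{lemma}[Gap Lemma]\label{lem:gap}
For all $a,b\in V^2$, the length $|G(a,b)|$ is within $9\eta$ of $(1-|a|-|b|)_+$.
\end{lemma}

\begin{proof}
If $(u,v)\in V_p(a)\times V_q(b)$, then $d(p,u)\le|a|+\eta$ and $d(q,v)\le|b|+\eta$. Hence $d(u,v)\ge1-|a|-|b|-5\eta$, which proves the lower bound.

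Let $\gamma:[0,\ell]\to\M$ be a unit-speed shortest path from $p$ to $q$. If $0\le s\le\min\{|a|,\ell\}$, then $\gamma(s)$ is within $4\eta$ of $V_p(a)$. Indeed, for $s\le3\eta$ we can use $p$. Otherwise take $u\in V$ within $\eta$ of $\gamma(s-3\eta)$. Then $d(p,u)\le|a|-2\eta$, so $A(p,u)<A(a)$ by \eqref{eq:order}. In the same way, $\gamma(\ell-t)$ is within $4\eta$ of $V_q(b)$ if $0\le t\le\min\{|b|,\ell\}$.

Choosing such $s,t$ with $s+t=\min\{|a|+|b|,\ell\}$, we find a pair in $V_p(a)\times V_q(b)$ of length at most $(1-|a|-|b|)_++8\eta$. By \eqref{eq:order}, the minimizer $G(a,b)$ is longer by at most $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
For $e\in V^2$ let $\bar e=G(e,(q,q))$. By Lemma~\ref{lem:gap}, $|e|+|\bar e|$ is within $9\eta$ of $1$. Define
\[
(h,\sigma(e))=\begin{cases}(e,-1)&\text{if }A(e)\le A(\bar e),\\(\bar e,+1)&\text{otherwise,}\end{cases}
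\qquad\qquad T(e)=G(h,h).
\]
By \eqref{eq:order}, $2|h|\le|e|+|\bar e|+\eta\le1+10\eta$. So Lemma~\ref{lem:gap} puts $|T(e)|$ within $19\eta$ of $1-2|h|$. In both cases, $1-2|h|$ is within $18\eta$ of $\sigma(e)(2|e|-1)$. Therefore
\begin{equation}\label{eq:fold}
\left|\,|e|-\frac{1+\sigma(e)\,|T(e)|}2\right|\le19\eta.
\end{equation}
Now set
\[
\widehat d_0(e)=0,\qquad\widehat d_{i+1}(e)=\frac{1+\sigma(e)\,\widehat d_i(T(e))}2.
\]
The errors $\Delta_i=\max_e\big|\widehat d_i(e)-|e|\big|$ satisfy $\Delta_0\le1$ and, by \eqref{eq:fold}, $\Delta_{i+1}\le\frac12\Delta_i+19\eta$. Hence $\Delta_m\le2^{-m}+38\eta$.

To tabulate $T$ and $\sigma$, sort the pairs $e$ by $A(e)$. In this order the sets $V_p(e)\times V_q((q,q))$ and $V_p(e)\times V_q(e)$ only grow. Their minimizers can thus be maintained by inspecting each pair once, when it enters. Each of the $m$ iterations then costs $O(|V|^2)$.
\end{proof}

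\subsection{Proof of Theorem \ref{thm:main}}

\emph{Accuracy.} With probability at least $1-5\beta$, the conclusions of Lemma~\ref{lem:sample} and Theorem~\ref{thm:denoise} hold. In that case $A(a)\le A(b)$ implies $F(|a|)\le F(|b|)+O(\eps)$, and hence $|a|\le|b|+O(\eps)$. Every point of $\M$ is within $3\eps$ of $V$ by (S1). So Theorem~\ref{thm:fold}, with $\eta=O(\eps)$ and $m=\lceil\log_2\eps^{-1}\rceil$, gives all distances in $V=X\setminus Z$ to within $O(\eps)$.

By \eqref{eq:room}, we can run this procedure with three disjoint choices of $Z$. Any two samples avoid at least one of the three sets, and we report their distance from the first such run. The failure probability is at most $15\beta\le\theta$.

\emph{Time.} Computing $\Pi$ takes $O(\log n)$ matrix products and one inversion of a positive definite matrix. One more product gives the vectors $\Pi g_x$. Another gives their Gram matrix, from which the clusters are found by sorting. A last product, with the membership matrix of the clusters, gives $A$. All these matrices have at most $N$ rows and columns. Such matrices can be multiplied in $O(N^{2.38})$ operations \cite{CW90}, and positive definite ones can be inverted within the same bound \cite[Section 28.2]{CLRS09}. Sorting and folding cost $O(N^2\log N)$. The total is $O(N^{2.38}\log N)=O(N^{2.5})$. \qed

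\begin{remark}
Schoolbook matrix arithmetic already gives time $O(N^2n\log N)$. Indeed, every product but the last has a dimension equal to $n$, and each entry of $A$ is a sum of $k\le n$ terms. Under \eqref{eq:Nold} we have $\delta^{-2d_\mu}\lesssim N$, so $n\lesssim N^{1/2+1/d_\mu}L$ and the time is
\[
O\big(N^{2.5+1/d_\mu}\log N\,\log(N/\theta)\big).
\]
The operation count in \cite[Theorem 3.1]{FMR25} also carries a factor $\log(N/\theta)$. For their time bound, then, fast multiplication is needed only to make the estimate uniform when $\theta$ is extremely small.
\end{remark}

\section{Conclusion and Discussion}\label{sec:discussion}

Each geometric hypothesis has its own role in the proof. The volume bound (A1) lets us denoise the rows, (A2) turns closeness of rows into closeness of points, and one long geodesic turns comparisons into distances.

\subsection{Open Questions}
\begin{enumerate}
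\item Without (A2) one may take $\kappa=c\eps^{d_\mu}$, and Theorem~\ref{thm:main} then needs about $\eps^{-(d_\mu+2)^2/2}$ samples. How close can a polynomial-time method come to the $\eps^{-d_\mu-2}$ of \cite{HJM26b}? That paper asks whether there is a statistical-computational gap.
\item Does the missing-data theorem of \cite{FMR25} have an equally short proof? Our folding step compares long pairs, which may be unobserved in that setting.
\end{enumerate}

\end{document}
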